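\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\mathrm{err}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\cB}{\mathcal B}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Sharp Recovery Thresholds for the DeepWalk Embedding on Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DeepWalk embeds a graph by running gradient descent on a nonconvex objective built from random walks. Harker and Bhaskara proved that its one-dimensional embedding recovers a constant number of communities in a stochastic block model of degree above $n^{1/3}$, and they asked for tight guarantees in terms of the model parameters. We give such guarantees for the same algorithm. They allow any number $K$ of communities, any dimension $d$, and degrees as small as polylogarithmic. Let $s$ be the Kesten--Stigum signal-to-noise ratio, and suppose it exceeds an explicit constant determined by the context window. In fixed dimension, the embedding recovers the communities if and only if $s/K^{2/d}\to\infty$. When $K$ grows, the fraction of correctly placed vertices jumps from $0$ to $1$ at dimension $2\log K/\log s$. The window constant equals $1$ for window size one. For longer windows it is larger, and we show that it cannot be lowered. The proof shows that gradient descent acts as a random code on a Gaussian channel of capacity $\frac12\log s$.
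\end{abstract}

\section{Introduction}

DeepWalk \cite{PAS} and node2vec \cite{GL} assign a vector to each vertex of a graph, so that vertices which often occur together in short random walks receive similar vectors. The vectors then serve as features for tasks such as community detection. The usual test case for the theory of these methods is the stochastic block model (SBM), in which $n$ vertices are split into $K$ hidden communities \cite{Abbe}.

Much of that theory replaces training by something easier to analyze. One line of work studies the singular vectors of a transformed co-occurrence matrix \cite{Qiu,ZT,BBD,Koj}. Another studies global minimizers of the objective \cite{HB23,DMO}. Neither describes the vectors that gradient descent produces.

Harker and Bhaskara \cite{HB24} analyzed gradient descent itself, started at a small random point and stopped early. They showed that a single coordinate per vertex recovers a $1-o(1)$ fraction of every community. Their theorem takes $K$ constant and edge probabilities $p>q\ge n^{\rho-1}$ with $\rho>1/3$. Its proof treats $(p-q)/p$ as bounded below, and it separates the communities with probability $0.9$. They left open the problem of tight guarantees in terms of $p$, $q$ and $K$. Later work on small initialization treats negative sampling \cite{Traj} and change-point detection \cite{ZWTZ}, in both cases under a spectral gap assumption. We know of no result that determines \emph{how many communities a trained embedding of a given dimension can separate}. That is the question we answer.

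We draw on two further lines of work. Spectral clustering can be carried out with a logarithmic number of filtered random vectors in place of $K$ eigenvectors \cite{TPGV,PD,Mac}; these results are sufficient conditions based on approximately preserving distances. Romanov, Bendory and Ordentlich \cite{RBO} viewed the random centers of a Gaussian mixture as a code in the sense of Shannon \cite{Sha}, and showed that channel capacity governs how hard the mixture is to learn. In our setting the code is supplied by the initialization, and the channel by the graph.

\subsection{Our Results}

Let each community have $m=n/K$ vertices. Edges appear with probability $p$ inside communities and $q<p$ between them. The variance of a degree and the signal-to-noise ratio are
\begin{equation}\label{eq:s}
v=m\big(p(1-p)+(K-1)q(1-q)\big),\qquad s=\frac{m^2(p-q)^2}{v}.
\end{equation}
The value $s=1$ is the Kesten--Stigum threshold; see \cite{CMSW} for its role when $K$ grows. For walks of length $L$ and window size $T<L$, put
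\[
\omega=\sum_{t=1}^T\frac{L-t}{L-1},\qquad s_*=\max\{1,\omega^2-1\}.
\]
Thus $s_*=1$ if $T=1$, while $s_*=\omega^2-1>1$ if $T\ge2$. Following \cite{HB24}, we measure recovery against the community means. A vertex is \emph{correctly placed} if its embedding is strictly closer to the mean of its own community than to any other mean. The embedding \emph{recovers the communities} if a $1-o(1)$ fraction of the vertices is correctly placed with probability $1-o(1)$.

\begin{theorem}[Informal]
Let $v\ge\log^{20}n$ and $s\ge s_*+\delta$ for a fixed $\delta>0$. Train a $d$-dimensional DeepWalk embedding by the algorithm of \cite{HB24}, from a polynomially small initialization.
\begin{enumerate}
\item If $d$ is fixed, the embedding recovers the communities if and only if $s/K^{2/d}\to\infty$.
\item If $K\to\infty$, let $d_*=2\log K/\log s$. The embedding recovers the communities when $d\ge(1+\delta)d_*$. It places only $o(n)$ vertices correctly when $d\le(1-\delta)d_*$.
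\end{enumerate}
\end{theorem}

The formal statement is Theorem~\ref{thm:main}. Theorem~\ref{thm:algorithm} shows that on the successful side of these thresholds, a polynomial-time algorithm finds the communities from the embedding, with no labels. Theorem~\ref{thm:window} explains $s_*$: for $T\ge2$, the share of the embedding's variance due to the communities drops from $1-1/s$ to $0$ when $s$ falls below $s_*$.

For constant $K$ and $d=1$, recovery needs only $s\to\infty$, and this holds with the very initialization and stopping radius used in \cite{HB24}. So their recovery theorem extends from degree $n^{1/3}$ to polylogarithmic degree, to ratios $p/q$ that tend to one, and to success probability $1-o(1)$. For growing $K$, suppose that $p\le1/2$ and that $p/q$ is constant, so that $s\asymp np/K^2$. Then one dimension suffices exactly when $np\gg K^4$. If $p,q$ are constants and $K=n^{0.4}$, five dimensions suffice and three do not.

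Our negative results concern this early-stopped algorithm and the stated measures of recovery. They do not rule out every way of decoding an embedding. We have not tried to optimize the exponent $20$.

\section{Background}

\subsection{Basic Notation}

Limits are taken as $n\to\infty$, and $K,p,q,d$ may depend on $n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For matrices, $O(\cdot)$ and $o(\cdot)$ refer to the spectral norm. The notation $x\lesssim y$ means $x=O(y)$, and $c,c',c_1,\dots$ are positive constants. We write $O_P,o_P$ for bounds in probability, and w.h.p.\ for ``with probability $1-o(1)$''. The standard basis vectors are $e_i$, the all-ones vector is $\one$, and $J=\one\one^\top$. In $\R^n$ we put $u=\one/\sqrt n$ and $\Pi=I-uu^\top$. A standard Gaussian matrix has independent $N(0,1)$ entries.

\subsection{The DeepWalk Algorithm}

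\paragraph{Constructing the Co-occurrence Matrix.}
Let $A$ be the adjacency matrix and $D=\diag(A\one)$. DeepWalk counts how often two vertices occur within $T$ steps of each other in stationary walks of length $L$. As in \cite{HB24}, we use the limit of these counts over many walks. Up to a positive scalar, which can be absorbed into the learning rate, it is
\[
C=\frac1{\sqrt v}\sum_{t=1}^T\omega_t\,A(D^{-1}A)^{t-1},\qquad \omega_t=\frac{L-t}{L-1}.
\]
Its diagonal matrix of row sums is $D_C=\omega D/\sqrt v$.

\paragraph{Computing Embeddings.}
The node and context embeddings are the rows $x_i,y_i$ of $X,Y\in\R^{n\times d}$. The objective is $-\sum_{i,j}C_{ij}\log Q_{ij}$, where $Q_{ij}=e^{\ip{x_i,y_j}}/\sum_ke^{\ip{x_i,y_k}}$. A gradient step with learning rate $\eta$ is the simultaneous update
\begin{equation}\label{eq:gd}
X\leftarrow X+\eta(C-D_CQ)Y,\qquad Y\leftarrow Y+\eta(C-D_CQ)^\top X.
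\end{equation}
We stack $X$ above $Y$ to form $Z\in\R^{2n\times d}$.

\subsection{Stochastic Block Models}

The vertices are split into $K\ge2$ blocks $V_1,\dots,V_K$ of size $m$, and $k(i)$ is the block of $i$. The entries $A_{ij}=A_{ji}$, $i\le j$, are independent Bernoulli variables, with mean $p$ inside blocks and $q<p$ otherwise. Put $\nu=m(p+(K-1)q)$ and $\theta=m(p-q)$. Then $v\le\nu$ and $\theta=\sqrt{sv}$.

Let $\Theta\in\R^{n\times K}$ have columns $\one_{V_k}/\sqrt m$, and let the columns of $U\in\R^{n\times(K-1)}$ be an orthonormal basis for the range of $\Pi\Theta$. The projector onto block-constant vectors is $P=\Theta\Theta^\top=uu^\top+UU^\top$. We write
\[
A=\nu uu^\top+\theta UU^\top+\sqrt v\,W .
\]
Each $W_{ij}$ is centered and lies in an interval of length $v^{-1/2}$. The variances $S_{ij}=\E W_{ij}^2$ satisfy
\begin{equation}\label{eq:S}
\sum_jS_{ij}=1,\quad S_{ij}\le\frac1m,\quad S_{ij}=S_0+S_1\one\{k(i)=k(j)\}\ \text{ with }\ S_0\le\frac2n,\ \ |S_1|\le\frac{\theta}{vm}.
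\end{equation}

\section{Analysis}

The analysis has three steps. We first find the leading singular vectors of the matrix that drives the updates. We then show that gradient descent returns a Gaussian combination of those vectors. Finally, we determine when such a combination separates the blocks.

\subsection{Co-occurrence Structure and Algorithm}\label{sec:structure}

The following is the algorithm of \cite{HB24}, written for a general dimension.

\medskip\noindent\textbf{Algorithm 1.} Draw a standard Gaussian $N\in\R^{2n\times d}$ and set $Z_0=\epsilon N/\|N\|_F$. Apply \eqref{eq:gd} until the first time $t_f$ with $\|Z_{t_f}\|_F\ge\epsilon\Delta$. Return the node embedding $X$ at time $t_f$.
\medskip

At $Z=0$ we have $Q=uu^\top$, and $C-D_CQ$ equals $B:=C\Pi$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $B$. The matrix $\cB=\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$ has eigenvalues $\pm\sigma_j$. We assume the following throughout.

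\begin{assumption}\label{ass}
The numbers $T<L$, $\delta\in(0,1)$ and $a>0$ are fixed. The model satisfies $v\ge\log^{20}n$ and $s\ge\delta$. The algorithm uses $\Delta=n^a$, $\epsilon\Delta\le n^{-1/4}$ and $0<\eta\le1/\|B\|$, where $\eta$ may depend on the graph but not on $N$.
\end{assumption}

The choice in \cite{HB24} is $\epsilon=n^{-2/3}$ and $a=1/6$. We say that \emph{$a$ is large} if it exceeds a suitable constant depending only on $\delta,T,L$. Set $\ell=\log^2n$ and $\kappa=\log^{-2}n$. Note that $m\ge\theta\gtrsim\log^{10}n$ and $s\le n^2$.

When $s$ is bounded, the noise is as large as the signal, so a bound on $\|W\|$ is not enough. We work with the resolvent. For $|\zeta|<1/2$ define
\[
R(\zeta)=(I-\zeta W)^{-1},\qquad \gamma(\zeta)=\frac{2}{1+\sqrt{1-4\zeta^2}},\qquad \gamma_2(\zeta)=\frac{d}{d\zeta}(\zeta\gamma)=\frac{\gamma^2}{1-\zeta^2\gamma^2}.
\]
Then $\gamma=1/(1-\zeta^2\gamma)$ and $|\zeta|\gamma<1$. For $t>1$ let $z(t)=\sqrt t+1/\sqrt t$, so that $\gamma(1/z(t))=1+1/t$.

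The next lemma is an isotropic semicircle law in the sense of \cite{KY}. We need it in spectral norm, on a subspace whose dimension may be nearly linear in $n$.

\begin{lemma}\label{lem:iso}
Fix $\zeta_0<1/2$, and let $\zeta$ be deterministic with $0<|\zeta|\le\zeta_0$ and $|\zeta|\lesssim s^{-1/2}$. Then w.h.p.\ $R=R(\zeta)$ satisfies
\begin{gather*}
\max_i|R_{ii}-\gamma|\lesssim\kappa|\zeta|,\qquad \max_i|\Theta^\top Re_i|\lesssim\ell/\sqrt m,\\
\Theta^\top R\Theta=\gamma I+O(\kappa|\zeta|),\qquad \Theta^\top R^2\Theta=\gamma_2I+O(|\zeta|/\log n).
\end{gather*}
\end{lemma}

Taking $\zeta=1/n$ and expanding $R$ to first order gives $\|PWP\|\lesssim\kappa$. This lets us isolate the effect of the window.

\begin{lemma}\label{lem:B}
Let $h=\sum_{t=2}^T\omega_t(\theta/\nu)^{t-1}$ and $H=(\omega-1)uu^\top+hUU^\top$. Then $h\le\omega-1$, $h\lesssim\sqrt{s/v}$, and w.h.p.
\[
B=(1+h)\sqrt s\,UU^\top+(I+H)W\Pi+hWUU^\top+O(\kappa).
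\]
\end{lemma}

When $s\ge s_*+\delta$ and no argument is shown, we use
\begin{equation}\label{eq:zeta}
z=z(s),\quad\zeta=1/z\asymp s^{-1/2},\quad R=R(\zeta),\quad \gamma=1+\frac1s,\quad \frac{\gamma^2}{\gamma_2}=1-\frac1s,\quad \zeta^2\gamma_2=\frac1{s-1}.
\end{equation}
For a Wigner matrix with a spike of fixed rank, $z$ and $1-1/s$ are the classical outlier location and squared overlap \cite{BGN}.

\begin{proposition}\label{prop:spec}
Let $s\ge s_*+\delta$. Then w.h.p.\ $\sigma_j=(1+h)z+O(\kappa)$ for all $j<K$, while $\sigma_K\le(1-c)\sigma_1$ and $\sigma_K=O(1)$. Moreover, if $\cU$ holds orthonormal eigenvectors of $\cB$ for $\sigma_1,\dots,\sigma_{K-1}$, there is an orthogonal matrix $\mathcal O$ with
\[
\cU\mathcal O=\frac1{\sqrt{2\gamma_2}}\begin{pmatrix}RU\\RU\end{pmatrix}+O(\zeta/\log n).
\]
\end{proposition}

These three results are proved in Appendix~\ref{app:A}. The leading singular values must agree this closely because gradient descent amplifies their differences exponentially.

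\subsection{Linear Approximation of Gradient Update}

The idea of linearizing the softmax near the origin is from \cite{HB24}; see also \cite{SS}. If $\|Z\|_F\le n^{-1/4}$, all inner products are at most $1$ in absolute value, so
\[
|nQ_{ij}-1|\lesssim|\ip{x_i,y_j}|+\frac1n\sum_k|\ip{x_i,y_k}|.
\]
Hence $\|Q-uu^\top\|_F\lesssim\|XY^\top\|_F/n\le n^{-3/2}$. Since $\|D_C\|\le\omega n/\sqrt v$, for $t<t_f$ we have
\begin{equation}\label{eq:lin}
Z_{t+1}=(I+\eta\cB+\eta E_t)Z_t,\qquad\|E_t\|\lesssim(nv)^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:dyn}
Fix a graph for which $\sigma_1\ge1$, $\sigma_1-\sigma_r\lesssim\kappa$ and $\sigma_{r+1}\le(1-c)\sigma_1$. Let $\cU$ hold the top $r$ eigenvectors of $\cB$, and put
\[
G_0=\cU^\top N,\quad \lambda=1+\eta\sigma_1,\quad\Lambda=\diag\Big(\frac{1+\eta\sigma_j}{\lambda}\Big)_{j\le r},\quad t_1=\Big\lceil\frac{\log(n\Delta)}{\log\lambda}\Big\rceil\lesssim\frac{\log n}{\eta\sigma_1}.
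\]
Then w.h.p.\ $t_f\le t_1$, and $Z_{t_f}$ is a positive multiple of $\cU\Lambda^{t_f}G_0+F$, where:
\begin{enumerate}
\item[(a)] $\|F\|_F=o(\sqrt d/\sigma_1)$ if $a\ge4/c$;
\item[(b)] $\|F\|_F=o(\sqrt d)$ for every $a>0$, if $r$ is bounded and $\sigma_{r+1}=o(\sigma_1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $G_0$ is standard Gaussian. W.h.p., $\|N\|_F\asymp\sqrt{nd}$ and $\sqrt d/\log n\le\|G_0\|_F\le\sqrt{rd}\log n$. Define $\beta$ by $\lambda^\beta=1+\eta\sigma_{r+1}$. Since $\eta\sigma_1\le1$, we have $1-\beta\ge c/2$ and $\beta\le2\sigma_{r+1}/\sigma_1$. On the orthogonal complement of $\cU$, the eigenvalues of $I+\eta\cB$ lie in $[0,\lambda^\beta]$.

Let $t\le\min(t_f,t_1)$. By \eqref{eq:lin}, $\|Z_t\|_F\le2\epsilon\lambda^t$. Unrolling \eqref{eq:lin} with this bound gives
\begin{equation}\label{eq:unroll}
\frac{\|N\|_F}{\epsilon\lambda^t}Z_t=\cU\Lambda^tG_0+F'_t+F''_t,\qquad
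\|F'_t\|_F\le\|N\|_F\lambda^{-(1-\beta)t},\qquad
\|F''_t\|_F\lesssim\frac{\sqrt d\log n}{\sigma_1\sqrt v}.
\end{equation}
Here $F'_t$ is the part of the linear evolution orthogonal to $\cU$, and $F''_t$ collects the error terms. Also $\|\Lambda^t-I\|\lesssim\eta\kappa t_1=o(1)$.

If $t_f>t_1$, projecting \eqref{eq:unroll} onto $\cU$ gives $\|Z_{t_1}\|_F\gtrsim\epsilon n\Delta/(\sqrt n\log n)$. This exceeds $\epsilon\Delta$, a contradiction. So $t_f\le t_1$.

The stopping rule gives $\lambda^{t_f}\ge\Delta/2$. If $a\ge4/c$, then $\|F'_{t_f}\|_F\lesssim\sqrt d\,n^{-3/2}$, and (a) follows because $\sigma_1\lesssim n$. In case (b), $\beta\to0$ and $\lambda^{\beta t_f}=n^{o(1)}$. Then \eqref{eq:unroll} gives $\Delta\lesssim\lambda^{t_f}\log n/\sqrt n+n^{o(1)}$. Thus $\lambda^{t_f}\gtrsim\Delta\sqrt n/\log n$, and $\|F'_{t_f}\|_F\le\sqrt d\,n^{-a+o(1)}$.
\end{proof}

\subsection{Convergence Analysis}\label{sec:conv}

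For $s\ge s_*+\delta$, define $a_i,b_i\in\R^K$ by
\[
a_i=\frac{\sqrt m}{\gamma}\Theta^\top\Pi Re_i=e_{k(i)}-\frac{\one}{K}+b_i .
\]
These vectors depend only on the graph and are orthogonal to $\one$. Let $\mu_k$ be the mean of the output vectors $x_i$ over $V_k$. The next theorem says that, up to scale and translation, each block receives a Gaussian codeword $g_k$, and vertex $i$ is embedded at its codeword plus the noise $G^\top b_i$.

\begin{theorem}[Form of the embedding]\label{thm:channel}
Let $s\ge s_*+\delta$ and let $a$ be large. There is a standard Gaussian $G\in\R^{K\times d}$, independent of the graph, with rows $g_k$ and row average $\bar g$, such that after multiplying $X$ by a positive scalar,
\[
\frac1n\sum_i|x_i-G^\top a_i|^2=o_P(d/s),\qquad\max_k|\mu_k-(g_k-\bar g)|=o_P\big(\sqrt{d/s}\big).
\]
If $K$ is bounded and $s\to\infty$, the same holds for every $a>0$ with errors $o_P(d)$ and $o_P(\sqrt d)$.
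\end{theorem}

\begin{proof}
Condition on a graph satisfying Lemma~\ref{lem:iso} and Proposition~\ref{prop:spec}; for other graphs, draw $G$ independently. Apply Lemma~\ref{lem:dyn} with $r=K-1$. Put $G_1=\mathcal O^\top G_0$ and $G=\Theta^\top UG_1+\one g_0^\top/\sqrt K$, where $g_0$ is a new standard Gaussian vector. Given the graph, $G$ is standard Gaussian, and $\Pi\Theta G=UG_1$.

Let $\cU_X$ be the top half of $\cU$. For real $t\in[0,t_1]$ put $\Gamma_t=\sqrt{2\gamma_2}\,\cU_X\Lambda^t\mathcal O-RU$. After scaling,
\begin{equation}\label{eq:X}
X=\frac{\sqrt m}{\gamma}\big(RUG_1+\Gamma_{t_f}G_1+F_X\big),\qquad\|F_X\|_F=o(\zeta\sqrt d).
\end{equation}
The first term has rows $G^\top a_i$. The derivative of $\Gamma_t$ satisfies $\|\dot\Gamma_t\|\lesssim\eta\kappa$, so
\begin{equation}\label{eq:var}
\|\Gamma_0\|+\int_0^{t_1}\|\dot\Gamma_t\|\,dt\lesssim\zeta/\log n .
\end{equation}
Together with $\|G_1\|_F^2=O_P(Kd)$, this proves the first estimate.

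The means $\mu_k$ are the rows of $\Theta^\top X/\sqrt m$. Since $t_f$ depends on $G_1$, we bound all times at once. For a unit vector $f$, inequality \eqref{eq:var} and Minkowski's inequality show that $\sup_{t\le t_1}|f^\top\Gamma_tG_1|$ has $L^j$ norm $O(\zeta(\sqrt d+\sqrt j)/\log n)$. Take $j=\lceil\log n\rceil$. The maximum over the $K$ columns $f$ of $\Theta$ is then $o_P(\zeta\sqrt d)$. The same Gaussian bound applies to the rows of $(\Theta^\top RU/\gamma-\Theta^\top U)G_1$, by Lemma~\ref{lem:iso}. Finally, $\Theta^\top UG_1$ has rows $g_k-\bar g$. This proves the second estimate. For the last claim, use Lemma~\ref{lem:dyn}(b) to bound $F_X$.
\end{proof}

We next describe the noise at a typical vertex. The proof is in Appendix~\ref{app:noise}.

\begin{lemma}\label{lem:noise}
Let $s\ge s_*+\delta$. Choose a vertex $i$ uniformly at random, number the blocks so that $i\in V_1$, and put $b=b_i$.
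\begin{enumerate}
\item[(a)] $|b|=O_P(s^{-1/2})$.
\item[(b)] If $s,K\to\infty$, then $|\sqrt s\,b-\chi|=o_P(1)$, where $\chi_k=\sum_{j\in V_k}W_{ij}$. Also $1/|\chi|=O_P(1)$.
\item[(c)] If $s$ has a finite limit and $K$ is fixed, then $b$ converges in law to a nondegenerate Gaussian on $\one^\perp$.
\item[(d)] If $s$ has a finite limit and $K\to\infty$, then $|b|^2=\frac1{s-1}+o_P(1)$ and $\|b\|_\infty=o_P(1)$. Moreover, for fixed $c,c'>0$, only $o_P(m)$ vertices $j$ have both $|a_j|\le c'$ and $|\ip{b,a_j}|>c$.
\end{enumerate}
\end{lemma}

We can now prove the main result. Let $\err$ be the fraction of vertices that are not correctly placed, and recall that $d_*=2\log K/\log s$.

\begin{theorem}[Recovery threshold]\label{thm:main}
Suppose Assumption~\ref{ass} holds, $s\ge s_*+\delta$, and $a$ is large. The output of Algorithm 1 satisfies the following, with limits in probability.
\begin{enumerate}
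\item[(i)] If $s/K^{2/d}\to\infty$, then $\err\to0$. For bounded $K$, this holds for every $a>0$.
\item[(ii)] If $s/K^{2/d}\to0$, then $\err\to1$.
\item[(iii)] Let $K\to\infty$. If $d\ge(1+\delta)d_*$, then $\err\to0$. If $d\le(1-\delta)d_*$, then $\err\to1$.
\item[(iv)] If $d$ is fixed, then $\err\to0$ if and only if $s/K^{2/d}\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $i$ and $b$ be as in Lemma~\ref{lem:noise}. Then $\E\,\err$ is the probability that $i$ is misplaced. By passing to subsequences, we may assume that $s$, $K$ and $d$ converge, possibly to infinity. Put $f=e_1+b$ and $y=G^\top f$. Theorem~\ref{thm:channel} gives
\begin{equation}\label{eq:dist}
\max_k\big|\,|x_i-\mu_k|-|y-g_k|\,\big|=o_P\big(\sqrt{d/s}\big).
\end{equation}
Given the graph and $i$, the vector $y-g_1=G^\top b$ has law $N(0,|b|^2I_d)$.

\emph{(i)} Choose $\rho$ with $s^{-1/2}\ll\rho\ll K^{-1/d}$. Then $|y-g_1|=o_P(\rho\sqrt d)$. A ball of radius $\rho\sqrt d$ has volume at most $(2\pi e\rho^2)^{d/2}$, so
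\begin{equation}\label{eq:isolated}
\Pr\Big[\min_{k\ne1}|g_k-g_1|\le\rho\sqrt d\Big]\le K(e\rho^2)^{d/2}\to0.
\end{equation}
Thus $i$ is correctly placed w.h.p. If $K$ is bounded and $a$ is arbitrary, the error in \eqref{eq:dist} is $o_P(\sqrt d)$, and we let $\rho\to0$ slowly enough to dominate it.

\emph{Decoupling.} Suppose $K\to\infty$. By Lemma~\ref{lem:noise}, $|f|$ and $1/|f|$ are $O_P(1)$. Given the graph and $i$, let $y'$ be an independent copy of $y$, and put $G'=G+f(y'-y)^\top/|f|^2$. This resamples the component of $G$ along $f$. Hence the rows $g'_k$ of $G'$ are independent standard Gaussians, independent of $y$. Simultaneously for all $k\ne1$,
\begin{equation}\label{eq:dec}
|g'_k-g_k|\le|\ip{b,e_k}|\cdot O_P(\sqrt d).
\end{equation}

\emph{(ii)} Here $K\to\infty$. At least $K/2$ indices $k\ne1$ satisfy $|\ip{b,e_k}|\le2|b|/\sqrt K$, and for these the right side of \eqref{eq:dec} is $o_P(\sqrt{d/s})$. Fix $c_1\in(0,1)$ and $c_2>0$. A ball of radius $c_1\sqrt{d/s}$ contains a cube of side $2c_1/\sqrt s$. So if $|y|\le c_2\sqrt d$, each $g'_k$ lies within $c_1\sqrt{d/s}$ of $y$ with probability at least $(c/\sqrt s)^d$, where $c=c(c_1,c_2)$. Since $K(c/\sqrt s)^d\to\infty$ and $c_1,c_2$ are arbitrary,
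\[
\min_{k\ne1}|y-g_k|=o_P\big(\sqrt{d/s}\big).
\]
By Lemma~\ref{lem:noise}(b) and (d), $\sqrt{s/d}\,|y-g_1|$ is bounded away from zero in probability. So $i$ is misplaced w.h.p.

\emph{(iii)} The two hypotheses say that $K^{2/d}\le s^{1/(1+\delta)}$ and $K^{2/d}\ge s^{1/(1-\delta)}$, respectively. If $s\to\infty$ or $d$ is bounded, (i) or (ii) applies. So let $d\to\infty$ and let $s$ have a finite limit. By Lemma~\ref{lem:noise}(d) and \eqref{eq:dec},
\[
\frac{|y-g_1|^2}{d}=\frac1{s-1}+o_P(1),\qquad\frac{|y|^2}{d}=\frac s{s-1}+o_P(1),\qquad\max_{k\ne1}|g_k-g'_k|=o_P(\sqrt d).
\]
Condition on such a $y$. For a standard Gaussian $g$ and fixed $t>0$,
\[
\E e^{-t|y-g|^2}=(1+2t)^{-d/2}e^{-t|y|^2/(1+2t)}.
\]
Define
\[
\psi(t)=\frac{s}{(s-1)(1+2t)^2}+\frac1{1+2t},\qquad
\mathcal I(t)=\frac12\log(1+2t)+\frac{ts}{(s-1)(1+2t)}-t\psi(t).
\]
Under the law of $g$ tilted by $e^{-t|y-g|^2}$, the quantity $|y-g|^2/d$ concentrates at $\psi(t)$. Markov's inequality and a change of measure therefore give, for each fixed $c>0$,
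\[
\Pr\big[|y-g|^2\le\psi(t)d\big]\le e^{-d\mathcal I(t)+o(d)},\qquad
\Pr\big[|y-g|^2\le(\psi(t)+c)d\big]\ge e^{-d\mathcal I(t)-o(d)}.
\]
The function $\psi$ is strictly decreasing and $\mathcal I$ is continuous. At $t_0=(s-1)/2$ we have $\psi(t_0)=1/(s-1)$ and $\mathcal I(t_0)=\frac12\log s$.

Under the first hypothesis, take $t$ slightly below $t_0$. A union bound shows that w.h.p.\ every $g'_k$ is farther from $y$ than $g_1$ is, by a margin of order $\sqrt d$. Under the second, take $t$ slightly above $t_0$ and $c$ small. By independence, w.h.p.\ some $g'_k$ with $k\ne1$ is closer by such a margin. Both claims now follow from \eqref{eq:dist}.

\emph{(iv)} By (i) and (ii), it remains to show that $i$ is misplaced with probability bounded below when $s\asymp K^{2/d}$.

Suppose first that $K$ is fixed. With probability bounded below, $|g_1-g_2|\ge1$ and $\|G\|\le c'$ for a suitable constant $c'$. Independently, by Lemma~\ref{lem:noise}(c), $|b-(e_2-e_1)|\le1/(4c')$ with probability bounded below. On these events, $|y-g_2|\le1/4$ and $|y-g_1|\ge3/4$.

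Otherwise $K,s\to\infty$, and we may assume that $mp(1-p)/v$ converges to some $\beta\in[0,1]$. By Lemma~\ref{lem:noise}(b),
\[
\sqrt s\,(y-g_1)=\sum_jW_{ij}g_{k(j)}+o_P(1).
\]
Given a typical $G$, the summands are independent and of size $O(\sqrt{\log n/v})$, and their total covariance is $\beta g_1g_1^\top+(1-\beta)I+o(1)$. The Gaussian law with covariance $\beta g_1g_1^\top+(1-\beta)I$ has $g_1$ in its support. By the central limit theorem, if $1\le|g_1|\le2$, then $y$ lies within $\frac14s^{-1/2}$ of $(1+s^{-1/2})g_1$ with conditional probability bounded below. Since $Ks^{-d/2}\asymp1$, with probability bounded below $G$ has both $1\le|g_1|\le2$ and another row $g_k$ in that same ball. Then $|y-g_k|\le\frac12s^{-1/2}$ and $|y-g_1|\ge\frac34s^{-1/2}$. In both cases \eqref{eq:dist} finishes the proof.
\end{proof}

The means $\mu_k$ are defined through the hidden blocks. The next result, proved in Appendix~\ref{app:alg}, shows that the threshold can be reached without knowing them.

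\begin{theorem}[Recovery without labels]\label{thm:algorithm}
In the setting of Theorem~\ref{thm:main}, suppose that either
\begin{enumerate}
\item[(a)] $s/K^{2/d}\to\infty$, or
\item[(b)] $s$ has a finite limit, $K\to\infty$, and $d\ge(1+\delta)d_*$.
\end{enumerate}
For every fixed $\alpha>0$, there is a randomized polynomial-time algorithm that takes $X,K,s$ as input and w.h.p.\ returns a partition agreeing with the blocks on all but $\alpha n$ vertices.
\end{theorem}

It remains to explain $s_*$. In Lemma~\ref{lem:B}, the window multiplies the vector of degree fluctuations $Wu$ by $\omega$, while it leaves a weak community signal essentially unchanged. Below $s_*$, the degree fluctuations grow faster than the signal. Let $\phi(X)=\|U^\top X\|_F^2/\|\Pi X\|_F^2$ be the ratio of between-block variance to total variance.

\begin{theorem}[Window threshold]\label{thm:window}
Suppose Assumption~\ref{ass} holds, $a$ is large, and $d$ is arbitrary. If $s\ge s_*+\delta$, then $\phi(X)=1-1/s+o_P(1)$. If $T\ge2$ and $s\le s_*-\delta$, then $\phi(X)=o_P(1)$.
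\end{theorem}

The proof is in Appendix~\ref{app:window}.

\section{Conclusion}

We have located the recovery threshold of early-stopped DeepWalk on the symmetric block model, in terms of $p$, $q$, $K$ and the dimension. Above the window threshold, each coordinate contributes $\frac12\log s$ toward the $\log K$ needed to name a community. We have not treated bounded degrees, the case $T=1$ with $s\le1$, or the threshold for placing every vertex correctly. It would also be interesting to know whether training beyond the linear phase lowers the required dimension or removes the dependence on the window.

\begin{thebibliography}{99}\small
\bibitem{Abbe} E. Abbe. Community detection and stochastic block models: recent developments. \emph{JMLR} 18, 2017.
\bibitem{BBC} N. Bansal, A. Blum, S. Chawla. Correlation clustering. \emph{Machine Learning} 56, 2004.
\bibitem{BBD} A. Barot, S. Bhamidi, S. Dhara. Community detection using low-dimensional network embedding algorithms. arXiv:2111.05267.
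\bibitem{BGN} F. Benaych-Georges, R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.} 227, 2011.
\bibitem{CMSW} B. Chin, E. Mossel, Y. Sohn, A. S. Wein. Stochastic block models with many communities and the Kesten--Stigum bound. COLT 2025.
\bibitem{DMO} A. Davison, S. C. Morgan, O. G. Ward. Community detection guarantees using embeddings learned by node2vec. NeurIPS 2024.
\bibitem{DKK} I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS 2016.
\bibitem{GL} A. Grover, J. Leskovec. node2vec: Scalable feature learning for networks. KDD 2016.
\bibitem{HB23} C. Harker, A. Bhaskara. Structure of nonlinear node embeddings in stochastic block models. AISTATS 2023.
\bibitem{HB24} C. Harker, A. Bhaskara. Convergence guarantees for the DeepWalk embedding on block models. ICML 2024; arXiv:2410.20248.
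\bibitem{KY} A. Knowles, J. Yin. The isotropic semicircle law and deformation of Wigner matrices. \emph{Comm. Pure Appl. Math.} 66, 2013.
\bibitem{Koj} S. Kojaku, F. Radicchi, Y.-Y. Ahn, S. Fortunato. Network community detection via neural embeddings. arXiv:2306.13400.
\bibitem{LHY} R. Lata{\l}a, R. van Handel, P. Youssef. The dimension-free structure of nonhomogeneous random matrices. \emph{Invent. Math.} 214, 2018.
\bibitem{Mac} P. Macgregor. Fast and simple spectral clustering in theory and practice. NeurIPS 2023.
\bibitem{Traj} \emph{On the optimization trajectory of DeepWalk embeddings.} ICML 2026; abstract at icml.cc/virtual/2026/poster/63295.
\bibitem{PMT} D. Paulin, L. Mackey, J. A. Tropp. Efron--Stein inequalities for random matrices. \emph{Ann. Probab.} 44, 2016.
\bibitem{PAS} B. Perozzi, R. Al-Rfou, S. Skiena. DeepWalk: Online learning of social representations. KDD 2014.
\bibitem{PD} M. S. Pydi, A. Dukkipati. On consistency of compressive spectral clustering. arXiv:1702.03522.
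\bibitem{Qiu} J. Qiu, Y. Dong, H. Ma, J. Li, K. Wang, J. Tang. Network embedding as matrix factorization. WSDM 2018.
\bibitem{RBO} E. Romanov, T. Bendory, O. Ordentlich. On the role of channel capacity in learning Gaussian mixture models. COLT 2022.
\bibitem{Sha} C. E. Shannon. Communication in the presence of noise. \emph{Proc. IRE} 37, 1949.
\bibitem{SS} D. St\"oger, M. Soltanolkotabi. Small random initialization is akin to spectral learning. NeurIPS 2021.
\bibitem{Tal} M. Talagrand. A new look at independence. \emph{Ann. Probab.} 24, 1996.
\bibitem{TPGV} N. Tremblay, G. Puy, R. Gribonval, P. Vandergheynst. Compressive spectral clustering. ICML 2016.
\bibitem{Tro} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{ZT} Y. Zhang, M. Tang. Exact recovery of community structures using DeepWalk and node2vec. arXiv:2101.07354.
\bibitem{ZWTZ} H. Zhou, Y. Wang, X. Tang, D. Zhuang. Spectral dynamics of DeepWalk embeddings for dynamic network change-point detection. arXiv:2609.17893.
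\end{thebibliography}

\appendix

\section{Proofs From Section~\ref{sec:structure}}\label{app:A}

\subsection{Proof of Lemma~\ref{lem:iso}}\label{app:iso}

Call an event \emph{overwhelming} if it fails with probability $O(e^{-\log^3n})$. Fix $z_0\in(2,1/\zeta_0)$. By Lemma~\ref{aux:norm}, the event $\|W\|\le z_0$ is overwhelming. On it, the eigenvalues of $R$ lie between two positive constants.

Let $w_i=We_i$. Let $R^{(i)}$ be the resolvent of $W$ with row and column $i$ deleted, padded with zeros; set it to $0$ if that minor has norm above $z_0$. Then $R^{(i)}$ is positive semidefinite, bounded, and independent of $w_i$. When $\|W\|\le z_0$, block inversion gives
\begin{equation}\label{eq:schur}
\frac1{R_{ii}}=1-\zeta W_{ii}-\zeta^2w_i^\top R^{(i)}w_i,\quad
Re_i=R_{ii}(e_i+\zeta R^{(i)}w_i),\quad
R^{(i)}=R-\frac{Re_ie_i^\top R}{R_{ii}}.
\end{equation}

\paragraph{Diagonal entries.}
Apply Lemma~\ref{aux:conc}(a) to $w\mapsto|(R^{(i)})^{1/2}w|$. With overwhelming probability, for all $i$,
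\[
w_i^\top R^{(i)}w_i=\sum_jS_{ij}R^{(i)}_{jj}+O(\ell/\sqrt v)=\sum_jS_{ij}R_{jj}+O(\kappa).
\]
The last step uses \eqref{eq:schur} and $\sum_jS_{ij}R_{ij}^2\lesssim1/m$. Put $\mathcal E(\zeta)=\max_i|R_{ii}-\gamma|$. Since $R_{ii}-\gamma=\gamma R_{ii}(\gamma^{-1}-R_{ii}^{-1})$, we get
\[
\mathcal E\le\gamma(\gamma+\mathcal E)\big(\zeta^2\mathcal E+O(\kappa|\zeta|)\big).
\]
As $\gamma^2\zeta^2\le1-c$, there is a constant $c_1$ such that $\mathcal E\le c_1$ implies $\mathcal E\lesssim\kappa|\zeta|$. The function $\mathcal E$ is $O(1)$-Lipschitz and vanishes at $0$. Applying the implication successively along a fine grid from $0$ to $\zeta$, with a constant number of points, proves the first bound.

\paragraph{Rows.}
Let $M_*=\sqrt m\max_j|\Theta^\top Re_j|$, and let $M_j$ be the rows of $\sqrt m\,R^{(i)}\Theta$. By \eqref{eq:schur}, $|M_j|\lesssim M_*$. Also $\sum_j|M_j|^2\lesssim n$, so \eqref{eq:S} gives $\sum_jS_{ij}|M_j|^2\lesssim1+M_*^2\theta/v$. Apply Lemma~\ref{aux:conc}(b) to $\sum_jW_{ij}M_j$, conditionally on $R^{(i)}$. By \eqref{eq:schur}, with overwhelming probability,
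\[
M_*\lesssim1+|\zeta|\big(\ell+\ell M_*\sqrt{\theta/v}+\ell^2M_*/\sqrt v\big).
\]
Since $|\zeta|\sqrt{\theta/v}\lesssim(sv)^{-1/4}\lesssim\log^{-5}n$, the coefficient of $M_*$ on the right is $o(1)$. Hence $M_*\lesssim\ell$.

\paragraph{The mean.}
Let $\Omega$ be the overwhelming event on which $\|W\|\le z_0$ and the first two bounds hold. Put $\Phi=\zeta^{-1}\Theta^\top(R-\gamma I)\Theta$ on $\Omega$ and $\Phi=0$ elsewhere. Then $\|\Phi\|\lesssim1$ always. Let $\Xi$ have rows $w_i^\top R^{(i)}$, so that $\E\Xi=0$ and $\|\Xi\|\lesssim n$. On $\Omega$, the second identity in \eqref{eq:schur} reads
\[
R-\gamma I=\gamma\zeta\Xi+\diag(1-\gamma/R_{ii})R .
\]
Therefore $\|\E\Phi\|\lesssim n\Pr(\Omega^c)+\kappa\lesssim\kappa$.

\paragraph{Fluctuations.}
Resample the entry $W_{ij}=W_{ji}$, and mark the resulting matrices by primes. If both $W$ and $W'$ lie in $\Omega$, then $\Phi-\Phi'=\Theta^\top R'(W-W')R\Theta$. For a unit vector $f$, the row bound for $R'$ gives
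\[
|(\Phi-\Phi')f|^2\lesssim\frac{\ell^2}m(W_{ij}-W'_{ij})^2\big((R\Theta f)_i^2+(R\Theta f)_j^2\big).
\]
On $\Omega$ we have $\sum_j\E[(W_{ij}-W'_{ij})^2\mid W]\le\|W\|^2+1\lesssim1$. So the matrix $V$ of Lemma~\ref{aux:ES} satisfies
\[
\|V\|\lesssim\frac{\ell^2}{m}+\sum_{i\le j}\Pr[W\notin\Omega\text{ or }W'\notin\Omega\mid W].
\]
For $k=\lceil\log n\rceil$, the last sum has $k$th moment at most $2n^{2k}\Pr(\Omega^c)$, so its $L^k$ norm is $o(1/n)$. Lemma~\ref{aux:ES} and Markov's inequality give $\|\Phi-\E\Phi\|\lesssim\ell\sqrt{\log n/m}\lesssim\kappa$ w.h.p. This proves the third bound.

\paragraph{The square.}
We use the identity
\begin{equation}\label{eq:product}
R(\zeta)R(\zeta')=\frac{\zeta R(\zeta)-\zeta'R(\zeta')}{\zeta-\zeta'}
\end{equation}
with $\zeta'=(1-1/\log n)\zeta$. The left side is $R^2+O(|\zeta|/\log n)$. By the third bound at $\zeta$ and $\zeta'$, the right side compressed by $\Theta$ is $\gamma_2I+O(|\zeta|/\log n+\kappa|\zeta|\log n)$. The fourth bound follows.\qed

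\subsection{Proof of Lemma~\ref{lem:B}}

The bounds on $h$ follow from $\theta/\nu\le\min(1,\sqrt{s/v})$. Write $A=\bar A+E$ with $E=\sqrt vW$, and put $F=\nu D^{-1}-I$. By Bernstein's inequality, w.h.p.\ every degree is $\nu+O(\sqrt{v\log n})$ and the average degree in every block is $\nu+O(\kappa\sqrt v)$. Hence
\[
\|F\|\lesssim\sqrt{v\log n}/\nu,\qquad F=-(D-\nu I)/\nu+O(v\log n/\nu^2).
\]
The matrix $\Theta^\top F\Theta$ is diagonal, and its entries are block averages of the diagonal of $F$. So $\|PFP\|\lesssim\kappa\sqrt v/\nu$, and
\[
\|AFA\|\lesssim\nu^2\|PFP\|+\nu\sqrt v\,\|F\|\lesssim\kappa\nu\sqrt v .
\]
In the expansion of $A(D^{-1}A)^{t-1}=\nu^{1-t}A((I+F)A)^{t-1}$, every term except $\nu^{1-t}A^t$ contains the factor $AFA$. Since $\|A\|\lesssim\nu$, these terms are $O(\kappa\sqrt v)$.

Now expand $\nu^{1-t}(\bar A+E)^t$ for $t\ge2$. Terms with at least two factors $E$ are $O(v/\nu)=O(1)$. Terms containing $\bar AE\bar A$ are $O(\|PEP\|)=O(\kappa\sqrt v)$. What remains is $\nu^{1-t}(\bar A^t+\bar A^{t-1}E+E\bar A^{t-1})$. Since $H=\sum_{t\ge2}\omega_t(\bar A/\nu)^{t-1}$, summing over $t$ gives
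\[
C=\frac{\omega\nu}{\sqrt v}uu^\top+(1+h)\sqrt s\,UU^\top+W+HW+WH+O(\kappa).
\]
Multiplying on the right by $\Pi$ proves the lemma.\qed

\subsection{Proof of Proposition~\ref{prop:spec}}

\paragraph{Approximate singular vectors.}
We have $WRU=z(RU-U)$ exactly, and $PRU=\gamma U+O(\kappa\zeta)$ by Lemma~\ref{lem:iso}. Since $\sqrt s\,\gamma=z$, it follows that
\[
\sqrt s\,UU^\top RU=zU+O(\kappa),\quad u^\top RU=O(\kappa),\quad u^\top WRU=O(\kappa),\quad U^\top WRU=O(\zeta+\kappa).
\]
Also $RU=U+O(\zeta)$ and $h\zeta\lesssim\kappa$. Hence $hWUU^\top RU=hWRU+O(\kappa)$ and $hUU^\top WRU=O(\kappa)$. Substituting into Lemma~\ref{lem:B} and its transpose shows that both $BRU$ and $B^\top RU$ equal
\[
(1+h)(zU+WRU)+O(\kappa)=\sigma RU+O(\kappa),\qquad\sigma:=(1+h)z.
\]
So $\cV=(2\gamma_2)^{-1/2}\binom{RU}{RU}$ satisfies $\|\cB\cV-\sigma\cV\|\lesssim\kappa$. By Lemma~\ref{lem:iso}, $\cV^\top\cV=I+O(\zeta/\log n)$. Therefore $\cB$ has at least $K-1$ eigenvalues within $O(\kappa)$ of $\sigma$.

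\paragraph{The gap.}
By the min-max principle and Lemma~\ref{lem:B},
\[
\sigma_K\le\|B(I-UU^\top)\|\le\|(I+H)W\|+O(\kappa)\le3\omega .
\]
If $s\ge36\omega^2$, this is at most $\sigma/2$. Otherwise $h=o(1)$, and
\[
\|(I+H)W\|^2=\|W^2+(\omega^2-1)Wuu^\top W\|+o(1).
\]
Let $s'=s_*+\delta/2$ and $z'=z(s')>2$. W.h.p.\ $z'^2I-W^2$ is positive definite. So the norm on the right is less than $z'^2$ provided that
\[
(\omega^2-1)\,u^\top W^2(z'^2I-W^2)^{-1}u<1 .
\]
Now $W^2(z'^2I-W^2)^{-1}=\frac12(R(1/z')+R(-1/z'))-I$. By Lemma~\ref{lem:iso}, the left side above is $(\omega^2-1)/s'+o(1)$, which is less than $1$. Thus $\sigma_K\le z'+o(1)\le(1-c)\sigma$.

In both cases, the eigenvalues near $\sigma$ are exactly $\sigma_1,\dots,\sigma_{K-1}$, and $\|(I-\cU\cU^\top)\cV\|\lesssim\kappa/\sigma\lesssim\kappa\zeta$. The singular values of $\cU^\top\cV$ are therefore $1+O(\zeta/\log n)$. Take $\mathcal O$ to be its orthogonal polar factor.\qed

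\section{Proofs From Section~\ref{sec:conv}}

\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

\emph{(a), (b).} If an $n\times K$ matrix has norm $O(x)$, then $\sqrt m$ times a random row has mean squared length $O(x^2)$. Part (a) follows from $R/\gamma=I+O(\zeta)$. Likewise, $R/\gamma=I+\zeta W+O(\zeta^2)$ gives $b=\zeta(I-J/K)\chi+O_P(\zeta^2)$. Since $\E|J\chi/K|^2=1/K$ and $\zeta\sqrt s\to1$, the first claim in (b) holds.

The $\chi_k$ are independent, with variances summing to $1$. Pass to a subsequence on which $\mathrm{Var}\,\chi_1$ converges. If the limit is positive, $\chi_1$ tends to a nondegenerate Gaussian. If it is zero, then $\mathrm{Var}\,|\chi|^2\le3\max_k\mathrm{Var}\,\chi_k+1/v\to0$, so $|\chi|\to1$. Either way, $1/|\chi|=O_P(1)$.

\emph{(c), (d).} Let $M=\sqrt m\,R^{(i)}\Pi\Theta$, with $R^{(i)}$ as in Appendix~\ref{app:iso}. Write $M_j$ for its rows and put $\xi=\sum_jW_{ij}M_j$. By \eqref{eq:schur},
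\begin{equation}\label{eq:rows}
a_i=\frac{R_{ii}}\gamma\Big(e_1-\frac\one K+\zeta\xi\Big),\qquad a_j-\frac{M_j}\gamma=\frac{R_{ji}}{R_{ii}}a_i .
\end{equation}
By Lemma~\ref{lem:iso} and \eqref{eq:schur}, w.h.p.\ $\max_j|M_j|\lesssim\ell$ and $M^\top M/m=\gamma_2(I-J/K)+o(1)$. Condition on such an $M$, which is independent of $w_i$. Since $s$ is bounded, $\ell^2\theta/v\to0$ and $nS_0\to1$. By \eqref{eq:S}, the covariance of $\xi$ is
\[
\Sigma=\sum_jS_{ij}M_jM_j^\top=\frac1K\big(\gamma_2(I-J/K)+o(1)\big)+\Sigma',
\]
where $\Sigma'$ has trace norm $o(1)$. In particular $|\xi|=O_P(1)$, and \eqref{eq:rows} gives $|b-\zeta\xi|=o_P(1)$. The summands of $\xi$ have length $O(\ell/\sqrt v)$, so (c) follows from the central limit theorem.

Now let $K\to\infty$. Then $\tr\Sigma=\gamma_2+o(1)$ and $\|\Sigma\|=o(1)$. Hence
\[
\mathrm{Var}\,|\xi|^2\le2\|\Sigma\|_F^2+O(\ell^4/v)=o(1),
\]
and $|b|^2=\zeta^2\gamma_2+o_P(1)=1/(s-1)+o_P(1)$.

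Let $f_j$ be any vectors determined by $M$, with $|f_j|\lesssim1$ and $\|\sum_jf_jf_j^\top\|\lesssim x$. Expanding fourth moments,
\[
\sum_j\E\ip{\xi,f_j}^4\le3\sum_j(f_j^\top\Sigma f_j)^2+\frac1v\sum_{j,l}S_{il}\ip{M_l,f_j}^4\lesssim x\Big(\|\Sigma\|\,\tr\Sigma+\frac{\ell^4}v\Big)=o(x).
\]
Taking the standard basis of $\R^K$, with $x=1$, gives $\|b\|_\infty=o_P(1)$. Next take the vectors $M_j/\gamma$ of length at most $c'+1$, with $x=m$. Only $o_P(m)$ of them have inner product with $b$ exceeding $c/2$ in absolute value. By \eqref{eq:rows}, $\sum_j|a_j-M_j/\gamma|^2=O_P(1)$, so passing to the $a_j$ adds only $O_P(1)$ exceptions. This proves (d).\qed

\subsection{Proof of Theorem~\ref{thm:algorithm}}\label{app:alg}

Fix an integer $r\ge2$. A \emph{tuple} is an ordered list of $r$ distinct vertices. It is \emph{pure} if it lies within one block; there are $(1-o(1))Km^r$ pure tuples. A set $\cH$ of tuples is \emph{accurate} if there is a set of $o(n)$ bad vertices such that, among tuples with no bad vertex, $\cH$ differs from the set of pure tuples in $o(Km^r)$ elements. We first turn an accurate set into a partition, and then construct an accurate set in each case.

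\paragraph{Rounding.}
Fix a small $\alpha'>0$. We begin with a filtering step, in the spirit of \cite{DKK}. While $|\cH|>(1+\alpha')Km^r$, choose a uniformly random tuple of $\cH$ and remove its vertices, together with all tuples containing them. Each round removes a bad vertex with probability at least $\alpha'/3$. The expected number of rounds is thus $o(n)$, and w.h.p.\ only $o(n)$ vertices are removed. Afterwards, $\cH$ differs from the set of all pure tuples in at most $2\alpha'Km^r$ elements.

Join $i<j$ if at least $m^{r-2}/2$ tuples of $\cH$ begin with $(i,j)$. Each pair decided wrongly accounts for at least $m^{r-2}/3$ elements of the difference. So this graph disagrees with the block partition on $O(\alpha'nm)$ pairs, and by Lemma~\ref{aux:cc} we can find a partition that does too.

In each block $V_k$, choose the vertex whose part has the smallest symmetric difference with $V_k$. The sizes of these $K$ differences sum to $O(\alpha'n)$. Blocks for which the size is less than $m/2$ receive distinct parts. Hence only $O(\alpha'n)$ vertices are assigned wrongly, and we choose $\alpha'$ in terms of $\alpha$.

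\paragraph{Case (a).}
Center the $x_i$ and scale them to have mean squared length $d$. This scale differs from that of Theorem~\ref{thm:channel} by a factor bounded above and below in probability. Let $r=2$ and $\rho=(sK^{2/d})^{-1/4}$, and let $\cH$ consist of the pairs at distance at most $\rho\sqrt d$.

Choose $s^{-1/2}\ll\rho'\ll\rho\ll\rho''\ll K^{-1/d}$. In the coordinates of Theorem~\ref{thm:channel}, call $i$ bad if $|x_i-g_{k(i)}+\bar g|>\rho'\sqrt d$, or if another codeword lies within $\rho''\sqrt d$ of $g_{k(i)}$. By that theorem, Lemma~\ref{lem:noise}(a) and \eqref{eq:isolated}, there are $o_P(n)$ bad vertices. W.h.p., two other vertices form a pair of $\cH$ exactly when they share a block. So $\cH$ is accurate.

\paragraph{Case (b): the construction.}
Here $d\to\infty$. Center the $x_i$ and scale them to have mean squared length $ds/(s-1)$. By \eqref{eq:X}, \eqref{eq:zeta} and Lemma~\ref{lem:iso}, this agrees with the scale of Theorem~\ref{thm:channel} up to a factor $1+o_P(1)$, and the centering moves the points by $o_P(\sqrt d)$. Thus w.h.p.\ all but $o(n)$ vertices satisfy $|x_i-\hat x_i|=o(\sqrt d)$, where $\hat x_i=G^\top a_i$.

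By the \emph{Gram matrix} of a list of vectors we mean their matrix of inner products divided by $d$, and we compare such matrices entrywise. Let $\Sigma_r=J+I/(s-1)\in\R^{r\times r}$. Let $\cH$ consist of the tuples for which the Gram matrix of the $x_i$ is within $\delta_1$ of $\Sigma_r$. We now choose the constants $r$ and $\delta_1$.

Given a partition of $\{1,\dots,r\}$ into $\tau$ groups, the \emph{Wilks ratio} of a positive definite matrix is its determinant divided by the product of the determinants of its $\tau$ diagonal blocks. For groups of sizes $r_1,\dots,r_\tau$, the Wilks ratio of $\Sigma_r$ is
\[
\frac{1+r(s-1)}{\prod_j(1+r_j(s-1))}\le\frac{r}{r-\tau+1}\,s^{1-\tau}\le\Big(\frac{r^{1/(r-1)}}s\Big)^{\tau-1}.
\]
The first inequality holds because the product is smallest when all groups but one are singletons. The second is convexity of $x\mapsto\log\frac r{r-x}$ on $[0,r-1]$. Fix a constant $s_1$ with $\limsup K^{2/d}<s_1<\lim s$. Take $r$ large and then $\delta_1<1/8$ small, so that every symmetric matrix within $3\delta_1$ of $\Sigma_r$ is positive definite and has Wilks ratio at most $s_1^{1-\tau}$ for every partition.

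\paragraph{Case (b): accuracy.}
Use Lemma~\ref{lem:noise}(d), with tolerances tending to zero slowly, and the identity
\[
\ip{a_i,a_j}=\one\{k(i)=k(j)\}-1/K+\ip{b_j,e_{k(i)}}+\ip{b_i,a_j}.
\]
W.h.p.\ we can discard $o(n)$ vertices, depending only on the graph, so that the rest satisfy $|a_i|^2=s/(s-1)+o(1)$ and
\begin{equation}\label{eq:pairs}
\ip{a_i,a_j}=\one\{k(i)=k(j)\}+o(1)\quad\text{outside a set of $o(nm)$ exceptional pairs.}
\end{equation}
Condition on such a graph, and consider only the remaining vertices. Since $d\to\infty$, the Gram matrix of the $\hat x_i$ in a tuple concentrates around $(\ip{a_i,a_j})$. So for all but $o_P(Km^r)$ pure tuples it is within $\delta_1/2$ of $\Sigma_r$. Say that a tuple \emph{passes} if this Gram matrix is within $2\delta_1$ of $\Sigma_r$. It remains to show that the expected number of impure tuples that pass is $o(Km^r)$.

Link $i$ and $j$ if $|\ip{a_i,a_j}|>\delta_2$, for a small constant $\delta_2$ chosen below. Since $\|\sum_ja_ja_j^\top\|\lesssim m$, each vertex has $O(m)$ links. Hence $O(n^\tau m^{r-\tau})=O(K^\tau m^r)$ tuples have exactly $\tau$ connected components under linking.

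Let $\tau=1$. Only $o(nm)\cdot O(m^{r-2})=o(Km^r)$ such tuples contain an exceptional pair. By \eqref{eq:pairs}, every other impure tuple has a pair with $\ip{a_i,a_j}=o(1)$, and so passes with probability $o(1)$.

Let $\tau\ge2$. Let $\Sigma=(\ip{a_i,a_j})$ be the covariance matrix of the tuple, and obtain $\Sigma^\circ$ by setting the entries between different components to zero. Then $\|\Sigma^{1/2}-(\Sigma^\circ)^{1/2}\|\le\sqrt{r\delta_2}$. Represent the $\hat x_i$ as the rows of $\Sigma^{1/2}N'$, with $N'\in\R^{r\times d}$ standard Gaussian. For a large constant $c'$, we have $\|N'\|_F^2\le c'd$ except with probability $s^{-rd}$. Choose $\delta_2$ so small that, on this event, passing forces the Gram matrix of the rows of $(\Sigma^\circ)^{1/2}N'$ to lie within $3\delta_1$ of $\Sigma_r$. Then $\Sigma^\circ$ is invertible. Invertible linear maps within components preserve the Wilks ratio, so the Gram matrix of the rows of $N'$ has Wilks ratio at most $s_1^{1-\tau}$.

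By Hadamard's inequality, that ratio is at least $\det(N'N'^\top)/\prod_j|N'_j|^2$. By Gram--Schmidt, this quantity is a product of independent $\mathrm{Beta}(\frac{d-j}2,\frac j2)$ variables, $1\le j<r$. Its moment of order $-(d-r)/2$ is
\[
\prod_{j<r}\frac{\mathrm B(\frac{r-j}2,\frac j2)}{\mathrm B(\frac{d-j}2,\frac j2)}=d^{O(1)}.
\]
By Markov's inequality, the tuple passes with probability at most $d^{O(1)}s_1^{-(\tau-1)d/2}$. The expected number of passing tuples with $\tau$ components is therefore at most
\[
Km^r\,d^{O(1)}\big(Ks_1^{-d/2}\big)^{\tau-1}=o(Km^r).
\]
So $\cH$ is accurate w.h.p. Since $r$ is constant, all steps take polynomial time.\qed

\subsection{Proof of Theorem~\ref{thm:window}}\label{app:window}

Let $s\ge s_*+\delta$. In \eqref{eq:X}, the last two terms in parentheses have Frobenius norm $o_P(\|G_1\|_F)$. Lemma~\ref{lem:iso} then gives $\phi(X)=\gamma^2/\gamma_2+o_P(1)=1-1/s+o_P(1)$.

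Now let $T\ge2$ and $s\le s_*-\delta$. Here $h=o(1)$, so
\[
B=\sqrt s\,UU^\top+(I+(\omega-1)uu^\top)W\Pi+o(1).
\]
Fix $s'$ with $\max(1,s_*-\delta)<s'<s_*$. By Lemma~\ref{lem:iso},
\[
\sqrt s\,U^\top(z(s')I-W)^{-1}U=\sqrt{s/s'}\,I+o(1)\prec I .
\]
Hence $\|\sqrt s\,UU^\top+W\|\le z(s')$. Since $B-\Pi B$ has rank at most one, $\sigma_2\le\|\Pi B\|\le z(s')+o(1)$.

We next exhibit the leading singular vector. Put $z_*=z(s_*)$, $R_\pm=R(\pm1/z_*)$ and $f=(z_*^2I-W^2)^{-1}Wu$. Then
\[
f=\frac{R_+-R_-}{2z_*}u,\qquad Wf=\Big(\frac{R_++R_-}2-I\Big)u .
\]
Lemma~\ref{lem:iso} gives $Pf=o(1)$ and $PWf=u/s_*+o(1)$. In particular $|f|\asymp1$. Using $s_*=\omega^2-1$, we find
\[
Bf=Wf+\frac{\omega-1}{s_*}u+o(1),\qquad B^\top Bf=\Pi W(Wf+u)+o(1)=z_*^2f+o(1).
\]
So $\sigma_1=z_*+o(1)$, which is separated from $\sigma_2$, and the leading left singular vector is $\pm Bf/|Bf|+o(1)$.

We have $U^\top Bf=o(1)$. By \eqref{eq:product}, $R_+R_-=(R_++R_-)/2$. With $\gamma,\gamma_2$ evaluated at $1/z_*$, Lemma~\ref{lem:iso} therefore gives
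\[
|\Pi Bf|^2=\frac{\gamma_2+\gamma}2-\gamma^2+o(1)=\frac{s_*+1}{s_*^2(s_*-1)}+o(1),
\]
which is bounded below. By Lemma~\ref{lem:dyn} with $r=1$, the matrix $X$ is a multiple of $(Bf)g^\top+F$, where $g$ is a standard Gaussian vector and $\|F\|_F=o_P(|g|)$. Hence $\phi(X)=o_P(1)$.\qed

\section{Auxiliary Lemmas}

The following published results are used without proof.

\begin{lemma}[{\cite[Theorem 4.8]{LHY}}, with moments of order $\log n$]\label{aux:norm}
Let $W$ be a symmetric $n\times n$ matrix with independent centered entries on and above the diagonal. Suppose $|W_{ij}|\le v^{-1/2}$ and $\sum_j\E W_{ij}^2\le1$ for all $i$. For each $t>0$ there are $c,c'>0$ such that $\Pr[\|W\|>2+t]\le e^{-cv}$ whenever $v\ge c'\log n$.
\end{lemma}

\begin{lemma}\label{aux:conc}
There are absolute constants $c,c'>0$ for which the following hold for all $t>0$.
\begin{enumerate}
\item[(a)] (Talagrand \cite{Tal}.) If $f\ge0$ is a convex $1$-Lipschitz function of independent variables, each lying in an interval of length $x$, then $\Pr[|f-(\E f^2)^{1/2}|>tx]\le c'e^{-ct^2}$.
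\item[(b)] (Bernstein; see \cite{Tro}.) If $\xi_j\in\R^K$ are independent and centered, with $|\xi_j|\le x$ and $\sum_j\E|\xi_j|^2\le y^2$, then $\Pr[|\sum_j\xi_j|>ty+t^2x]\le(K+1)e^{-ct^2}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Matrix Efron--Stein inequality, {\cite[Theorem 4.2]{PMT}}]\label{aux:ES}
Let $\Phi$ be a bounded symmetric-matrix-valued function of a family $W$ of independent variables. Let $\Phi^{(j)}$ be its value after the $j$th variable is resampled, and put $V=\frac12\sum_j\E[(\Phi-\Phi^{(j)})^2\mid W]$. For every integer $k\ge1$,
\[
\big(\E\,\tr(\Phi-\E\Phi)^{2k}\big)^{1/2k}\le\sqrt{2(2k-1)}\,\big(\E\,\tr V^k\big)^{1/2k}.
\]
\end{lemma}

\begin{lemma}[Correlation clustering, \cite{BBC}]\label{aux:cc}
A partition disagrees with a graph on a pair of vertices if the pair is an edge between two parts or a non-edge inside a part. There is a polynomial-time algorithm that, given a graph, finds a partition whose number of disagreements is within an absolute constant factor of the minimum.
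\end{lemma}

\end{document}
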